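# Optimal Memory Lifetime of a Threshold Neuron with Arbitrarily Complex Synapses and Limited Heterosynaptic Plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron with $N$ plastic synapses receives independent random signals of coding level $f\le 1/2$. It must later recover its response to a past signal by thresholding its synaptic current. We determine how long this is possible with the best synapse model. The synapses have binary weights and arbitrary hidden states, and they evolve independently given the neural activities. The threshold may depend on the size of the cue, but not on the history of the neuron. Let $\kappa$ be the probability that a synapse with a silent input can react to the postsynaptic activity. For any fixed error level below $1/2$ and $Nf$ large, the optimal lifetime is, up to constant factors,
$$\min\Big\{\frac Nf,\ \frac1{f^3}+\frac{\sqrt N}{f}+\frac{\kappa N}{f^2}\Big\}.$$
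Among rules with $\kappa=0$ that are monotone in the postsynaptic activity, it is $\min\{N/f,\ f^{-3}+f^{-2}\log(Nf)\}$. At a fixed coding level, the best lifetime is thus of order $\log N$ for monotone input-specific rules, $\sqrt N$ for all input-specific rules, and $N$ for a fixed $\kappa>0$. For small error levels, the results for $\kappa=0$ extend, up to logarithmic factors, to integer weights of polynomial range.

## 1 Introduction

Amit and Fusi (1994) made forgetting part of the theory of associative memory. In their model, bounded synapses learn an endless stream of random signals, and each new signal erases a little of the earlier ones. The memory lifetime is the age up to which a signal can still be read from the weights. With two-state synapses and fixed parameters, it grows at most logarithmically in the number $N$ of inputs.

Much later work has tried to do better by giving the synapse hidden states. The cascade model of Fusi et al. (2005) reaches a lifetime of order about $\sqrt N$, and the model of Benna and Fusi (2016) an almost linear one. Lahiri and Ganguli (2013) bounded the performance of all synapses with a given number of states. These scalings are signal-to-noise computations for uncorrelated synapses.

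The synapses onto one neuron, however, all see the same postsynaptic activity. The resulting correlations can dominate the noise in the synaptic current (Amit and Huang, 2010; Savin et al., 2013; Elliott, 2022). Huang and Amit (2011) included them in a numerical study of several multi-state models and found little or no gain over two states. For additive rules, compared by Dayan and Willshaw (1991), Chechik et al. (2001) showed by a signal-to-noise argument that the capacity stays bounded unless the rule is suitably balanced or the neuron corrects its weights collectively. That is the closest precedent for our upper bounds.

Helson (2019) gave a rigorous treatment of the two-state model with its correlations. He described the current as a Binomial mixture and measured memory by the error probabilities of a threshold estimator. He also let the homosynaptic and heterosynaptic depressions scale separately. His lower bounds reach the order $1/f^2$, where $f$ is the coding level, and he suggested that a more complex model is needed to go further.

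We keep this criterion and optimise over the synapse itself, with no limit on its hidden states. For binary weights, independent signals and a threshold that ignores the history of the neuron, we find the optimal lifetime up to constants (Theorems 3.10 and 3.11). The answer depends on how often a silent synapse can react to the postsynaptic neuron. Unless $f$ is of order $N^{-1/2}$ or less, no internal complexity can replace this heterosynaptic access. For $N^{-1/3}\le f\le1/\log N$, the two-state synapse is already optimal in order among monotone input-specific rules (Corollary 3.12). We know of no earlier bound on the cost of these correlations that covers nonlinear synapses in general.

Section 2 presents the model. Section 3 proves the upper bounds, by showing that a synapse must either let other memories interfere with the cued one or pay to cancel them. One step uses the Gotsman–Linial bound recently proved by OpenAI (2026). Section 4 constructs synapses that attain the bounds, and Section 5 discusses their scope. Technical proofs are in Appendix A.

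## 2 The model and the estimator

### 2.1 The neuron and the protocol

We follow one neuron with $N$ input synapses. Signals are indexed by their age $t=1,2,\dots$, and each is presented once. The signal of age $t$ imposes the activity $y_t$ on the neuron and $x_t^j$ on its $j$-th input. All these variables are independent and Bernoulli$(f)$. We write $K=Nf$.

Synapse $j$ has access to $y_t$ when $x_t^j=1$. When $x_t^j=0$, it has access to $y_t$ only if $z_t^j=1$. The $z_t^j$ are further independent Bernoulli$(\kappa)$ variables.

**Definition 2.1.** A *rule of level* $\kappa\in[0,1]$ is a measurable function $W(x,z,y)\in[0,1]$ of three binary sequences that depends on $y$ only through $((x_t\vee z_t)y_t)_{t\ge1}$. Given all the sequences, the weights $J^j\in\{0,1\}$ are independent, with $\mathbb P(J^j=1)=W(x^j,z^j,y)$.

A rule of level $0$ is *homosynaptic*, or input-specific, and is written $W(x,y)$. A homosynaptic rule is *Hebbian* if it is nondecreasing in every $y_t$.

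**Example 2.2.** Consider a Markov synapse with any state space. It has two transition kernels for a silent input, one for each value of $y_t$. If they are within total variation distance $\kappa$ from every state, the synapse defines a rule of level $\kappa$. The two-state synapse of Helson (2019) has potentiation probability $q^+$, homosynaptic depression probability $q_{01}^-$ and heterosynaptic depression probability $q^-_{10}$. Its level is $\kappa=q_{10}^-$.

A homosynaptic Markov synapse is Hebbian if its kernels preserve a stochastic order, the weight increases along this order, and potentiation dominates depression. Examples are the two-state synapse with $q_{10}^-=0$ and serial chains updated only when the input is active. Random differences between synapses can be included in the hidden state.

### 2.2 Presentation of the estimator

When the input pattern of age $t$ is used as a cue, the current and the cue size are
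$$h_t=\sum_{j=1}^NJ^jx_t^j,\qquad K_t=\sum_{j=1}^Nx_t^j .$$
The neuron estimates $y_t$ by $\mathbf 1\{h_t>\theta(K_t)\}$, where $\theta$ is any deterministic function. This includes fixed thresholds and fixed feedforward inhibition. The error probabilities are
$$p_e^0(t)=\mathbb P(h_t>\theta(K_t)\mid y_t=0),\qquad p_e^1(t)=\mathbb P(h_t\le\theta(K_t)\mid y_t=1).$$
The lifetime of the rule is
$$t_*=\sup_\theta\ \inf\{t\ge1:\ p_e^0(t)\vee p_e^1(t)\ge\delta\}.$$
Let $T^*(N,f,\kappa)$ be the supremum of $t_*$ over rules of level $\kappa$. Let $T^{\rm Heb}(N,f)$ be its supremum over homosynaptic Hebbian rules.

**Assumption 2.3.** Throughout, $\delta\in(0,1/2)$ is fixed, $f\le1/2$, and $K\ge K_0$ for a large enough constant $K_0(\delta)$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\delta$. We write $a\asymp b$ for $cb\le a\le Cb$.

#### Main results (informal)

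*Under Assumption 2.3, the best lifetime is of order $N/f$ exactly when $\kappa\gtrsim f$ or $f\lesssim N^{-1/2}$. For denser codes, homosynaptic rules achieve at best the order $f^{-3}+\sqrt N/f$, and homosynaptic Hebbian rules the order $f^{-3}+f^{-2}\log K$. These orders are attained.*

#### First illustrations

Three real-valued weights, built from the last $T$ signals, suggest where these orders come from. The computations are heuristic and are not used later.

The weight $\sum_u y_u(x_u-f)$ is heterosynaptic. Given $y$ and $x_t=1$, its mean is $(1-f)y_t$. Its variance is typically of order $Tf^2$, and the cue averages over $K$ synapses. This allows $T\approx N/f$.

The weight $\sum_u x_u(y_u-f)$ is homosynaptic. Its conditional mean is $(y_t-f)+f\sum_{u\ne t}(y_u-f)$. The second term has variance of order $Tf^3$ and is common to all synapses, so averaging does not reduce it. Hence $T\lesssim f^{-3}$.

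Now multiply the $u$-th term of the last weight by $1-\sum_{u'\ne u}(x_{u'}-f)/(1-f)$. The rule is still homosynaptic, and its conditional mean is exactly $y_t-f$. However, it is no longer monotone, and its variance has grown to order $T^2f^3$. This allows $T\approx\sqrt N/f$.

## 3 Results

### 3.1 Binomial mixture

**Notation 3.1.** We write $y^t$ for $y$ with its $t$-th coordinate set to $1$. For a function $G$ of $y$, $D_tG$ is its value at $y_t=1$ minus its value at $y_t=0$. We put
$$m(y)=\mathbb E[W\mid y],\qquad m_t(y)=\mathbb E[W\mid y,\,x_t=1].$$
The functions $m_t^0$ and $m_t^1$ are $m_t$ with $y_t$ set to $0$ and to $1$, and $\Delta_t=m_t^1-m_t^0$.

For $G\ge0$ we have
$$\mathbb E\,G(y^t)\le f^{-1}\,\mathbb E\,G(y),\tag{1}$$
and the same bound holds when $y_t$ is set to $0$.

The mixture structure found by Amit and Huang (2010) and Helson (2019) holds for every rule.

**Proposition 3.2.** *Given $y$ and $K_t=k$, the current $h_t$ has law $\mathrm{Bin}(k,m_t(y))$. Moreover, $K_t$ is independent of $y$.*

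*Proof.* Given $y$, the pairs $(x_t^j,J^j)$ are i.i.d., and $x_t^j$ is Bernoulli$(f)$. □

We will reduce every rule to the following form. A *reduced rule* is a function $W:\{0,1\}^T\times\{0,1\}^T\to[0,1]$ with $W(x,y)=W(x,xy)$, the product being coordinatewise. The $y_t$ are Bernoulli$(f)$ and the $x_t$ are Bernoulli$(p)$, all independent, where $f\le p\le 3f/2$. In particular $p\le3/4$.

For $u\ne t$, put $\Delta_{u|t}=\mathbb E[D_uW\mid y,\,x_u=x_t=1]$. Since $D_uW=0$ when $x_u=0$,
$$\Delta_u=\mathbb E[D_uW\mid y,\,x_u=1],\qquad D_um=p\,\Delta_u,\qquad D_um_t=p\,\Delta_{u|t}.\tag{2}$$

**Lemma 3.3.** *For a reduced rule, $i\in\{0,1\}$ and $d\ge0$, there is a polynomial $F(y)$ of degree at most $d$ with $\mathbb E(m_t^i-F)^2\le p^{d+1}$. The case $d=0$, that is $\mathrm{Var}(m_t^i)\le p$, also holds with infinitely many ages.*

*Proof.* Fix $x_t=1$ and $y_t=i$. Expand $W(x,\cdot)$ in the orthonormal product basis of the other coordinates of $y$. The coefficient $\widehat W_x(S)$ vanishes unless $x=1$ on $S$, an event of probability $p^{|S|}$. By Cauchy–Schwarz, $\widehat{m_t^i}(S)^2\le p^{|S|}\,\mathbb E\,\widehat W_x(S)^2$. Sum over $|S|>d$ and use Parseval's identity. □

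For a function $G(x)\in[0,1]$ with mean $\bar G$, call $t$ *typical for $G$* if $|\mathbb E[G\mid x_t=1]-\bar G|\le\bar G/4$. The next lemma is a standard entropy estimate.

**Lemma 3.4.** *If $\bar G>0$, at most $40f^{-1}\log(1/\bar G)$ ages are atypical for $G$. For a typical age, $\mathbb E[G(1-x_t)]\ge\bar G/16$.*

*Proof.* The measure with density $G/\bar G$ has relative entropy at most $\log(1/\bar G)$ with respect to the law of $x$. Its marginals are $p_t=p\,\mathbb E[G\mid x_t=1]/\bar G$. Superadditivity gives $\sum_t\mathrm{kl}(p_t\|p)\le\log(1/\bar G)$, where kl is the Bernoulli relative entropy. Since $\mathrm{kl}(a\|p)\ge(a-p)^2/(2\max(a,p))$, each atypical age contributes at least $p/40$. The second claim follows from $1-5p/4\ge1/16$. □

The last tool says that a low-degree polynomial rarely changes by a large fraction of its own value. It is proved in Appendix A.1.

**Lemma 3.5.** *Let $F(y)$ have degree at most $d$, with $d\ge1$. Let $\varepsilon,\eta\in(0,1/2]$, and let $u$ be uniform on $\{1,\dots,T\}$. The probability of the event*
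$$y_u=0,\qquad |F(y)|\le2,\qquad F(y^u)-F(y)\ge\varepsilon(|F(y)|+\eta)$$
*is at most $Cd\log(1/\eta)/(\varepsilon\sqrt{Tf})$, with $C$ absolute. For every $\omega>0$, it is also at most $\omega+C(d,\omega)/(\varepsilon\sqrt{Tf})$.*

### 3.2 Readable ages

Fix a reduced rule, a number $A\ge1$, and an interval $[\alpha,\beta]$ of positive length that meets $[0,1]$. Let $v(y)=\mathrm{Var}(W\mid y)$.

**Definition 3.6.** The age $t$ is *readable at $y$* if $y_t=0$, $m_t^0(y)\le\beta$, $m_t^1(y)\ge\alpha$, and
$$A\,\Delta_t(y)\ge\max\Big\{\beta-\alpha,\ \frac1K,\ \sqrt{\frac{v(y)}K},\ \sqrt{\frac{v(y^t)}K}\Big\}.$$
We write $\rho(y)$ for the fraction of the $T$ ages that are readable at $y$.

In words, switching $y_t$ moves the mean weight across the threshold, by an amount at least comparable to the sampling noise. The central estimate is that this cannot hold for many ages at once.

**Proposition 3.7.** *In this statement and its proof, $C$ depends only on $A$.*

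*(a) For every integer $d\ge2$,*
$$\mathbb E\rho^2\le\Sigma+CK^2p^{d-2}+\frac{CN}{T^2f^2}.$$
*One may take $\Sigma=Cd\log K/\sqrt{Tf^3}$. For any $\omega>0$, one may also take $\Sigma=\omega+C(A,d,\omega)/\sqrt{Tf^3}$.*

*(b) If $W$ is nondecreasing in $y$, then*
$$\mathbb E\rho^2\le\frac C{\sqrt{Tf^3}}+\frac{C\log K}{Tf^2}.$$

*Proof.* Draw $t$ and $u$ uniformly, independently of each other and of $y$. Let $\mathcal E$ be the event that $t\ne u$, both ages are readable at $y$, and $\Delta_u(y)\ge\Delta_t(y)$. By symmetry,
$$\mathbb E\rho^2\le2\,\mathbb P(\mathcal E)+1/T .$$
As $1/T\le1/\sqrt{Tf^3}$, it suffices to bound $\mathbb P(\mathcal E)$.

*(a)* We split $\mathcal E$ according to whether memory $u$ interferes with cue $t$.

*Interference: $\Delta_{u|t}(y)\ge\frac34\Delta_u(y)$.* Choose $\vartheta\in[\alpha,\beta]\cap[0,1]$, and put $\eta=1/K$ and $\varepsilon=f/(16A)$. Readability of $t$ gives $\alpha-\Delta_t\le m_t^0\le\beta$, hence $|m_t^0-\vartheta|+\eta\le3A\Delta_t$. By (2),
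$$m_t^0(y^u)-m_t^0(y)\ge\tfrac34f\Delta_t(y)\ge4\varepsilon\,(|m_t^0(y)-\vartheta|+\eta).$$
Let $F$ be the degree-$d$ approximation of $m_t^0-\vartheta$ given by Lemma 3.3. By Chebyshev's inequality and (1), its error exceeds $\varepsilon\eta$ at $y$ or at $y^u$ with probability at most
$$\frac{2p^{d+1}}{f\varepsilon^2\eta^2}\le CK^2p^{d-2}.$$
Otherwise $|F(y)|\le2$ and $F(y^u)-F(y)\ge\varepsilon(|F(y)|+\eta)$. Lemma 3.5, applied for each $t$, gives the term $\Sigma$.

*Cancellation: $\Delta_{u|t}(y)<\frac34\Delta_u(y)$.* Put $\chi_t=(x_t-p)/\sqrt{p(1-p)}$ and $c_{tu}(y)=\mathbb E[W\chi_t\chi_u\mid y]$. Since $D_uW$ vanishes when $x_u=0$,
$$D_uc_{tu}=\sqrt{p(1-p)}\;\mathbb E[\chi_tD_uW\mid y,\,x_u=1]=p\,(\Delta_{u|t}-\Delta_u).$$
So $|c_{tu}(y')|>f\Delta_u(y)/8$ for some $y'\in\{y,y^u\}$. Readability of $u$ then gives
$$c_{tu}(y')^2>\frac{f^2\,v(y')}{64A^2K}.\tag{3}$$
At every point $y'$, Bessel's inequality gives $\sum_{t\ne u}c_{tu}(y')^2\le2v(y')$. Thus at most $CK/f^2$ pairs satisfy (3) at that point. By (1), this case has probability at most $CK/(f^3T^2)=CN/(T^2f^2)$.

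*(b)* Monotonicity makes cancellation rare. Let $G_{u,y}(x)$ be $D_uW(x,y)$ with $x_u$ set to $1$. It takes values in $[0,1]$. Its mean is $\Delta_u(y)$, and its mean given $x_t=1$ is $\Delta_{u|t}(y)$.

Discard the event that, for some $y'\in\{y,y^t\}$, we have $\Delta_u(y')\ge1/(16AK)$ and $t$ is atypical for $G_{u,y'}$. By Lemma 3.4 and (1), its probability is at most $C\log K/(Tf^2)$.

On the rest of $\mathcal E$ we have $\Delta_{u|t}(y)\ge\frac34\Delta_u(y)$. The function $G_{u,y}(1-x_t)$ does not depend on $y_t$, so Lemma 3.4 gives $\Delta_u(y^t)\ge\Delta_u(y)/16$. Hence $t$ is also typical for $G_{u,y^t}$, and $\Delta_{u|t}(y^t)\ge\frac3{64}\Delta_u(y)$. By (2),
$$D_um_t^0\ge s\quad\text{and}\quad D_um_t^1\ge s,\qquad\text{where } s=f\Delta_t(y)/22.\tag{4}$$

We now build a bounded monotone function that detects this interference. Put $a=(m_t^1-\alpha)_+$, $b=(\beta-m_t^0)_+$ and
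$$\phi_t=\frac a{a+b}+\mathbf 1\{m_t^0>\beta\}.$$
We have $a+b\ge\Delta_t+\beta-\alpha>0$ everywhere. The function $\phi_t$ is nondecreasing in $y$ and takes values in $[0,2]$. If $t$ is readable, then $a+b=\Delta_t+\beta-\alpha\le2A\Delta_t$.

Assume (4) and pass from $y$ to $y^u$. If $m_t^0$ rises above $\beta$, then $\phi_t$ gains at least $1$. Otherwise $a$ gains at least $s$ and $b$ loses at least $s$, so $\phi_t$ gains at least $s/(a+b)$. In both cases $D_u\phi_t\ge f/(44A)$.

On the other hand, the numbers $\sqrt{f(1-f)}\,\mathbb ED_u\phi_t$ are the degree-one coefficients of $\phi_t$. Bessel's inequality and Cauchy–Schwarz give $\sum_u\mathbb ED_u\phi_t\le\sqrt{2T/f}$. Since $D_u\phi_t\ge0$, Markov's inequality bounds the probability of the rest of $\mathcal E$ by $C/\sqrt{Tf^3}$. □

Next we show that successful recall forces many readable ages.

**Proposition 3.8.** *Suppose that a rule of level $\kappa\le f/2$ has $t_*>T$, where $T\ge C(\kappa N+\log K)/f^2$. Then there is a reduced rule with $\mathbb E\rho\ge c$, for some $[\alpha,\beta]$ and some $A=A(\delta)$. If the original rule is homosynaptic and Hebbian, the reduced rule is nondecreasing in $y$.*

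*Proof. Step 1: fixing the cue size and the distant past.* Put $\gamma=1-2\delta$, and take $\theta$ with both errors below $\delta$ up to age $T$. Then $1-p_e^0(t)-p_e^1(t)>\gamma$ for $t\le T$. Also $\mathbb P(K_t\notin[K/2,2K])\le\gamma/2$.

By Proposition 3.2 and averaging, we can fix $k\in[K/2,2K]$ and a value of $(y_u)_{u>T}$ such that
$$\frac1T\sum_{t\le T}\mathbb E\big[\Psi(m_t^1)-\Psi(m_t^0)\big]\ge\frac\gamma2,\qquad \Psi(a)=\mathbb P(\mathrm{Bin}(k,a)>\theta(k)).\tag{5}$$
We average $W$ over the $x_u$ and $z_u$ with $u>T$. This does not change the $m_t$.

*Step 2: removing the heterosynaptic access.* Put $x'=x\vee z$. Its coordinates are Bernoulli$(p)$ with $p=f+\kappa(1-f)\le3f/2$. Then $W'(x',y)=\mathbb E[W\mid x',y]$ is a reduced rule with the same mean $m$. Let $m_t'$ be its mean given $y$ and $x'_t=1$, and let $\bar v=m(1-m)$.

We have $m_t-m_t'=\mathbb E[W\psi_t\mid y]$, where $\psi_t=x_t/f-x'_t/p$. The $\psi_t$ are independent and centred, with variance $1/f-1/p\le\kappa/f^2$. Bessel's inequality gives
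$$\sum_t(m_t-m_t')^2\le\kappa\bar v/f^2.\tag{6}$$

Call $t$ *irregular at $y$* if $\bar v(y)>1/K$ and $t$ is atypical for $W'(\cdot,y)$ or for $1-W'(\cdot,y)$. By Lemma 3.4, at most $C\log K/f$ ages are irregular at each $y$. The other ages satisfy
$$\bar v\le\max\{1/K,\ 2m_t'(1-m_t')\}.\tag{7}$$

By coupling and by Pinsker's inequality, the total variation distance between $\mathrm{Bin}(k,a)$ and $\mathrm{Bin}(k,a')$ is at most
$$|a-a'|\min\Big\{k,\ \sqrt{k/(a'(1-a'))}\Big\}.$$
So (7) implies $|\Psi(m_t)-\Psi(m_t')|^2\le CK(m_t-m'_t)^2/\bar v$. (If $\bar v=0$, the left side vanishes.) With (6), we obtain at every $y$
$$\frac1T\sum_t|\Psi(m_t)-\Psi(m_t')|^2\le C\,\frac{\kappa N+\log K}{Tf}.$$
By (1), setting $y_t$ to $0$ or $1$ in the $t$-th term multiplies this bound, in expectation, by at most $1/f$. The assumption on $T$ and Cauchy–Schwarz now show that (5) holds for $W'$, with $\gamma/4$ in place of $\gamma/2$. We drop the primes.

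*Step 3: readability.* For uniform $t$, the event $\Psi(m_t^1)-\Psi(m_t^0)\ge\gamma/8$ has probability at least $\gamma/8$, and it does not depend on $y_t$. Require in addition that $y_t=0$ and that $t$ is not irregular at $y$. The probability is still at least $\gamma/32$. We check that $t$ is then readable.

As $\Psi$ is not constant, it is the distribution function of a Beta$(\ell,k+1-\ell)$ law, with $1\le\ell\le k$. This law has mean $\vartheta=\ell/(k+1)$ and standard deviation $\sigma=\sqrt{\vartheta(1-\vartheta)/(k+2)}\ge c/K$. Its density is log-concave, hence at most $1/\sigma$ (Lovász and Vempala, 2007). Therefore $\Delta_t\ge\gamma\sigma/8$. Chebyshev's inequality gives
$$m_t^0\le\beta:=\vartheta+\sigma\sqrt{8/\gamma},\qquad m_t^1\ge\alpha:=\vartheta-\sigma\sqrt{8/\gamma}.$$
Thus $\beta-\alpha$, $1/K$ and $|m_t^0-\vartheta|$ are all at most $C\Delta_t$. Consequently
$$m_t^0(1-m_t^0)\le(k+2)\sigma^2+C\Delta_t\le CK\Delta_t^2 .$$
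By (7), $\bar v(y)\le CK\Delta_t^2$. By (2), $\bar v(y^t)\le\bar v(y)+\Delta_t\le CK\Delta_t^2$. Since $v\le\bar v$, the age $t$ is readable. □

We also need the classical capacity bound for a threshold unit.

**Proposition 3.9.** *For arbitrary real weights, chosen with full knowledge of all signals, $t_*\le CN/f$.*

*Proof.* Let $t_*>T$, and let $\hat y_t$ be the estimate of $y_t$ for a threshold with errors below $\delta$ up to age $T$. Form a set $R$ from all $t\le T$ with $y_t=1$, together with each other $t\le T$ independently with probability $f/(1-f)$. Then $\mathbb E|R|=2fT$ and
$$\mathbb E\sum_{t\in R}(2y_t-1)\hat y_t\ge(1-2\delta)fT .$$
Given $R$ and the inputs, the signs $2y_t-1$, $t\in R$, are independent and uniform. The set $\{t\in R:\hat y_t=1\}$ is cut out of the points $((x_t^j)_j,\theta(K_t))\in\mathbb R^{N+1}$ by a half-space through the origin.

For a class of subsets of $n$ points with VC dimension at most $V$, the expected maximal sum of random signs is at most $C\sqrt{Vn}$ (Vershynin, 2018, Section 8.3). Hence $fT\le C\sqrt{NfT}$. □

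### 3.3 Main results

**Theorem 3.10.** *Under Assumption 2.3, uniformly in $N$, $f$ and $\kappa\in[0,1]$,*
$$T^*(N,f,\kappa)\asymp\min\Big\{\frac Nf,\ \frac1{f^3}+\frac{\sqrt N}f+\frac{\kappa N}{f^2}\Big\}.$$

*Proof.* Let a rule have $t_*>T$. Proposition 3.9 gives $T\le CN/f$, which suffices when $\kappa>f/2$. So assume $\kappa\le f/2$. Since
$$\frac{\log K}{f^2}\le \frac{CN^{1/4}}{f^2}\le C\Big(\frac1{f^3}+\frac{\sqrt N}f\Big),$$
we may assume that Proposition 3.8 applies. Then $\mathbb E\rho^2\ge c$, and we use Proposition 3.7(a).

If $f\le N^{-1/5}$, take $d=20$ and the second form of $\Sigma$, with $\omega$ a small constant. The term $K^2p^{18}$ is negligible, and we get $T\le C(f^{-3}+\sqrt N/f)$.

If $f>N^{-1/5}$, take $d=2+\lceil3\log K/\log(4/3)\rceil$, so that $K^2p^{d-2}\le1/K$. The first form of $\Sigma$ gives $T\le C(f^{-3}\log^4K+\sqrt N/f)$. In this range $f^{-3}\log^4K\le C\sqrt N/f$.

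For the lower bound, it suffices to attain each of the three terms, truncated at $N/f$.

- The first is attained in Proposition 4.3.
- The second is attained in Proposition 4.4 if $f\ge N^{-1/4}$. Otherwise it is smaller than the first.
- A synapse can ignore part of its access to $y$, so $T^*$ is nondecreasing in $\kappa$. The third term is then attained by Proposition 4.2 at level $\min(\kappa,f)$, unless $\min(\kappa,f)N<C$. In that case it is $O(f^{-2})$ and is dominated by the first. □

**Theorem 3.11.** *Under Assumption 2.3,*
$$T^{\rm Heb}(N,f)\asymp\min\Big\{\frac Nf,\ \frac1{f^3}+\frac{\log(Nf)}{f^2}\Big\}.$$

*Proof.* The upper bound follows from Propositions 3.9, 3.8 and 3.7(b). The lower bound is Proposition 4.3. □

**Corollary 3.12.** *Under Assumption 2.3, let $N^{-1/3}\le f\le1/\log N$. The two-state synapse with $q_{10}^-=0$, $q^+=Cf$ and $q_{01}^-=fq^+$ has $t_*\asymp T^{\rm Heb}(N,f)\asymp f^{-3}$. If also $f\le N^{-1/4}$, it is optimal up to a constant among all homosynaptic rules.*

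The required lower bound is proved in Section 4.4.

**Remark 3.13.** Under Assumption 2.3, the optimal orders are as follows.

| Coding level | Homosynaptic and Hebbian | Homosynaptic | $\kappa\ge f$ |
|---|---|---|---|
| $f\le N^{-1/2}$ | $N/f$ | $N/f$ | $N/f$ |
| $N^{-1/2}\le f\le N^{-1/4}$ | $f^{-3}$ | $f^{-3}$ | $N/f$ |
| $N^{-1/4}\le f\le1/\log N$ | $f^{-3}$ | $\sqrt N/f$ | $N/f$ |
| $1/\log N\le f\le1/2$ | $f^{-2}\log N$ | $\sqrt N/f$ | $N/f$ |

The obstruction does not come from the weights being binary. In a *graded homosynaptic rule*, the weights are conditionally independent and take values in $\{-B,\dots,B\}$. The law of $J^j$ is a fixed function of $(x^j,x^jy)$. The rule is *Hebbian* if this law is stochastically nondecreasing in $y$.

**Theorem 3.14.** *There is an absolute constant $\delta_0>0$ such that the following holds under Assumption 2.3 when $\delta\le\delta_0$. Let $B\ge1$ and $L=\log(BK)$. Every graded homosynaptic rule satisfies*
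$$t_*\le C\min\Big\{\frac Nf,\ \frac{L^6}{f^3}+\frac{\sqrt{LN}}f\Big\}.$$
*If the rule is Hebbian, then $t_*\le C\min\{N/f,\ L^2/f^3\}$.*

The proof is in Appendix A.2. Binary rules are special graded rules, so these bounds are sharp up to powers of $L$.

## 4 Optimal synapses

All the synapses below are time-homogeneous and have finitely many states. We verify them with one criterion.

**Lemma 4.1.** *Let $C_1=16/\delta$. Let $\vartheta\in(0,1)$ and $s>0$ satisfy $Ks^2\ge C_1\min(\vartheta,1-\vartheta)$. Suppose that, for each $t\le T$, each of the events $\{m_t^1\ge\vartheta+s\}$ and $\{m_t^0\le\vartheta-s\}$ has probability at least $1-\delta/2$. Then $t_*\ge T$.*

*Proof.* We may assume $T\ge1$, so that $s\le\min(\vartheta,1-\vartheta)$. Take $\theta(k)=\vartheta k$. On the stated events, the worst Binomial parameter is $\vartheta\pm s$. For $K_t=k\ge K/2$, Chebyshev's inequality bounds the conditional error by $2\min(\vartheta,1-\vartheta)/(ks^2)\le\delta/4$. Finally, $\mathbb P(K_t<K/2)<\delta/4$. □

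An *$n$-register* stores the last $n$ bits pushed into it. Its weight is $1$ when at least $\ell$ of them equal $1$. When the bits are Bernoulli$(\pi)$, we choose $\ell-1$ to be a mode of $\mathrm{Bin}(n-1,\pi)$. Chebyshev's inequality gives
$$b:=\mathbb P(\mathrm{Bin}(n-1,\pi)=\ell-1)\ge c/\sqrt{1+n\pi}.$$
Let $\bar m=\mathbb P(\mathrm{Bin}(n,\pi)\ge\ell)$. Forcing one stored bit to be $1$ raises the mean weight from $\bar m$ to $\bar m+(1-\pi)b$.

### 4.1 A postsynaptically gated rule

**Proposition 4.2.** *If $\kappa\le f$ and $\kappa N\ge C$, then $T^*(N,f,\kappa)\ge c\kappa N/f^2$.*

*Proof.* The register changes only when $y_t=1$. If $x_t=1$, it then pushes a $1$ with probability $q$. If $x_t=0$ and $z_t=1$, it pushes a $0$. Put $r=fq+(1-f)\kappa$. For almost every $y$, the stored bits are i.i.d. Bernoulli$(\pi)$ with $\pi=fq/r$. Therefore
$$m_t^0=\bar m,\qquad m_t^1=\bar m+q(1-\pi)b\,a_t(y),$$
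where $a_t(y)$ is the conditional probability that fewer than $n$ bits were pushed after the signal of age $t$.

For $t\le T=\delta n/(4fr)$, Markov's inequality gives $\mathbb E(1-a_t)\le\delta/4$. So $a_t\ge1/2$ with probability at least $1-\delta/2$. We apply Lemma 4.1 with $s=q(1-\pi)b/4$ and $\vartheta=\bar m+s$. Let $c_1$ be a small constant.

If $c_1\kappa^2N/f\ge1$, take $q=(1-f)\kappa/f$ and $n=\lfloor c_1\kappa^2N/f\rfloor$. Then $\pi=1/2$ and $Ks^2\ge c\kappa^2N/(fn)\ge C_1$. Moreover $T\asymp n/(f\kappa)\asymp\kappa N/f^2$.

Otherwise take $n=\ell=1$ and $q=C_2/(\kappa N)\le1$, where $C_2\ge1/c_1$ is a large constant. Then $fq\ge\kappa$, so $r\le2fq$ and $1-\pi\ge\kappa/(4fq)$. Since $b=1$ and $1-\vartheta\le1-\pi$,
$$\frac{Ks^2}{1-\vartheta}\ge\frac{Kq^2(1-\pi)}{16}\ge\frac{C_2}{64}\ge C_1 .$$
Again $T\asymp1/(f^2q)\asymp\kappa N/f^2$. □

### 4.2 Two Hebbian rules

**Proposition 4.3.** *We have $T^{\rm Heb}\ge c\min(N/f,f^{-3})$ and $T^{\rm Heb}\ge cf^{-2}\log K$.*

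*Proof.* For the first bound, push $y_t$ into an $n$-register whenever $x_t=1$. This rule is homosynaptic and Hebbian. Averaged over $y$, the bits are Bernoulli$(f)$. For $t\le T=n/(2f)$, the bit of age $t$ is still stored with probability at least $1/2$. Thus
$$\mathbb Em_t^1\ge\bar m+b/4,\qquad\mathbb Em_t^0\le\bar m .$$
Both variances are at most $f$ by Lemma 3.3. Take $\vartheta=\bar m+b/8$ and $s=b/16$. By Chebyshev's inequality, Lemma 4.1 applies when $1+nf\le c_2\min(1/f,K)$, for a small constant $c_2$.

If $c_2\min(1/f,K)\ge2$, choose $n=\lfloor c_2\min(1/f,K)/(2f)\rfloor$. This gives $T\asymp\min(f^{-3},N/f)$. Otherwise $f$ is bounded below, and the claim follows from $t_*\ge1$.

For the second bound we use the rule of Willshaw et al. (1969) on a sliding window. The weight is $1$ if $x_uy_u=1$ for some $u\le T$, where $T=\lfloor\delta\log K/(8f^2)\rfloor$. Then $m_t^1=1$ and $m_t^0=1-(1-f)^Y$, where $Y=\sum_{u\le T,\,u\ne t}y_u$.

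With probability at least $1-\delta/2$ we have $Y\le2Tf/\delta$, and then $(1-f)^Y\ge e^{-2fY}\ge K^{-1/2}$. Lemma 4.1 applies with $s=K^{-1/2}/2$ and $\vartheta=1-s$. □

### 4.3 A rule that switches sign

The next synapse learns with the Hebbian sign when its input has been less active than usual. It learns with the opposite sign when its input has been more active than usual.

**Proposition 4.4.** *If $f\ge N^{-1/4}$, then $T^*(N,f,0)\ge c\sqrt N/f$.*

*Proof.* Let $T=\lfloor c_3\sqrt N/f\rfloor$ for a small constant $c_3$. Put $\bar k=Tf$ and $n=\lfloor\bar k/2\rfloor$. Taking $K_0$ large makes both $\bar k$ and $nf$ large. Define
$$I_1=[n,\bar k-\sqrt{\bar k}],\qquad I_2=[\bar k+\sqrt{\bar k},\infty),\qquad w_i=\mathbb P(1+\mathrm{Bin}(T-1,f)\in I_i).$$
By the Berry–Esseen theorem, $w_1$ and $w_2$ exceed a positive absolute constant. Put $g=w_2\mathbf 1_{I_1}-w_1\mathbf 1_{I_2}$. Let $\Lambda$ be the set of integers within $C_3\sqrt{nf}$ of $nf$, for a large constant $C_3$.

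Let $S=\{u\le T:x_u=1\}$. If $|S|<n$, set $W=1/2$. Otherwise draw a uniform $n$-subset $R$ of $S$ and a uniform $\ell\in\Lambda$, and set
$$W=\frac12+\frac12\,g(|S|)\;\mathbb P_{R,\ell}\Big(\sum_{u\in R}y_u\ge\ell\Big).$$
This rule is homosynaptic.

Condition on $y$, on $x_t=1$ and on $|S|=k\ge n$. The set $R$ contains $t$ with probability $n/k$. Given whether it does, $R$ is uniform among the corresponding $n$-subsets of $\{1,\dots,T\}$, whatever the value of $k$. Let $a^{\rm in}$ and $a^{\rm out}$ be the probabilities of $\sum_Ry_u\ge\ell$ in the two cases. Since $\mathbb E[g(|S|)\mid x_t=1]=0$,
$$m_t=\frac12+\frac\Gamma2\,(a^{\rm in}-a^{\rm out}),$$
where
$$\Gamma=\mathbb E\Big[g(|S|)\frac n{|S|}\Bigm|x_t=1\Big]\ge w_1w_2\Big(\frac n{\bar k-\sqrt{\bar k}}-\frac n{\bar k+\sqrt{\bar k}}\Big)\ge\frac c{\sqrt{Tf}}.$$

Let $Y$ be the sum of $y$ over a uniform $(n-1)$-subset of the ages other than $t$. Let $u$ be a uniform further age, also different from $t$. Then
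$$a^{\rm in}-a^{\rm out}=|\Lambda|^{-1}\,\mathbb E\big[(y_t-y_u)\mathbf 1\{Y+1\in\Lambda\}\bigm|y\big].$$
This shows that $m_t^0\le1/2$ for every $y$.

By Chebyshev's inequality, $\mathbb P(y_u=0\mid y)\ge1/3$ outside an event of probability $O(1/T)$. Unconditionally, $Y$ is $\mathrm{Bin}(n-1,f)$. So Chebyshev's and Markov's inequalities give $\mathbb P(Y+1\notin\Lambda\mid y)\le1/6$ outside an event of probability $O(C_3^{-2})$. With probability at least $1-\delta/2$, therefore,
$$m_t^1-\frac12\ge\frac{\Gamma}{12|\Lambda|}\ge\frac{c}{Tf^{3/2}}=:2s ,$$
where $c$ does not depend on $c_3$. Finally $Ks^2\ge c^2/(4c_3^2)\ge C_1$ for $c_3$ small. Apply Lemma 4.1 with $\vartheta=1/2+s$. □

### 4.4 The two-state synapse

*Proof of Corollary 3.12.* Write $q=q^+=Cf$, which is at most $1$ for $K_0$ large. Given $y$, the probability $w$ of being strong evolves by the affine maps of Helson (2019):
$$w\mapsto w+fq(1-w)\ \text{ if } y_u=1,\qquad w\mapsto(1-f^2q)w\ \text{ if } y_u=0 .$$
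The stationary mean is $\bar w=1/(2-f)\le2/3$, and the mean slope is $\lambda_1=1-(2-f)f^2q$. The two maps differ by at most $fq$. So one step changes a variance $V$ into at most $\lambda_1V+f^3q^2$, and the bound $V\le fq$ is preserved.

At the cued age, the map is $w\mapsto w+q(1-w)$ if $y_t=1$ and $w\mapsto(1-fq)w$ if $y_t=0$. Neither increases the variance. For $t\le1/(4f^2q)$ we have $\lambda_1^{t-1}\ge1/2$, hence
$$\mathbb Em_t^1\ge\bar w+q/6,\qquad\mathbb Em_t^0\le\bar w,\qquad\mathrm{Var}(m_t^i)\le q^2/C .$$
Also $Kq^2=C^2Nf^3\ge C^2$. For $C$ large, Lemma 4.1 applies with $\vartheta=\bar w+q/12$ and $s=q/24$, and gives $t_*\ge cf^{-3}$. Theorems 3.11 and 3.10 give the matching upper bounds. □

## 5 Discussion

Helson (2019) suggested that more complex models are needed to exceed a lifetime of order $1/f^2$. For binary weights and the threshold estimator, we can now say how much they can add. The largest possible gain is a factor of order $Nf$. For homosynaptic Hebbian rules, it is of order $\min\{Nf,\ 1/f+\log(Nf)\}$. Over the range of Corollary 3.12, slowing down the two-state synapse already gives all of this gain. This agrees with the numerical findings of Huang and Amit (2011) and shows that, in this range, no other homosynaptic Hebbian model can do better in order.

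The two kinds of depression play very different roles. The synapse of Proposition 4.2 does nothing when the postsynaptic neuron is silent, yet it reaches the order $N/f$. Heterosynaptic access, in contrast, cannot be dispensed with when $f\gg N^{-1/2}$. The scaling $q_{10}^-\propto f$ of Amit and Fusi is then the smallest that permits the order $N/f$, for any synapse in our class.

Input specificity does leave a partial way out. At fixed $f$, a synapse can use its own presynaptic history to cancel the shared fluctuation, which raises the lifetime from $\log N$ to $\sqrt N$. Theorem 3.11 shows that any such synapse must be non-monotone: for some histories, extra postsynaptic activity must lower its expected weight.

Our bounds concern linear summation, independent signals presented once, and thresholds that ignore the history of the neuron. They do not cover adaptive thresholds, plastic inhibition, nonlinear dendrites, or the weight correction of Chechik et al. (2001). They show that, for $f\gg N^{-1/2}$ and $\kappa\ll f$, reaching the order $N/f$ requires something beyond independent synapses and a fixed readout.

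We have not optimised the constants or the number of hidden states. For graded weights, it remains open to remove the logarithmic factors and the restriction $\delta\le\delta_0$, and to treat $\kappa>0$.

## Appendix A Proofs

### A.1 Proof of Lemma 3.5

We use the following bound, conjectured in asymptotic form by Gotsman and Linial (1994).

**Theorem A.1** (OpenAI, 2026)**.** *Let $F$ be a polynomial of degree at most $d$, with $d\ge1$, on the uniform $n$-dimensional cube. The expected number of coordinates whose flip changes $\mathbf 1\{F\ge0\}$ is at most $8d\sqrt n$.*

A proof is recalled in A.3. For fixed degree, estimates comparing a polynomial with its derivatives also appear in Kane (2014).

*Reduction to the uniform cube.* Let $\mathcal B_u$ be the event that the value $a$ of $F$ at $y_u=0$ satisfies $|a|\le2$ and $D_uF\ge\varepsilon(|a|+\eta)$. It does not depend on $y_u$.

Generate $y$ by choosing a random set $R$ of density $2f$, with uniform bits on $R$ and zeros elsewhere. Then
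$$\sum_u\mathbb P(\mathcal B_u)=\frac1{2f}\,\mathbb E\sum_{u\in R}\mathbf 1_{\mathcal B_u},\qquad\mathbb E|R|=2fT,\qquad\mathbb E\sqrt{|R|}\le\sqrt{2fT}.$$
Restriction to $R$ does not raise the degree. So it suffices to prove, on the uniform $n$-cube, that
$$\sum_u\mathbb P(\mathcal B_u)\le \frac{Cd\log(1/\eta)\sqrt n}\varepsilon\quad\text{and}\quad\sum_u\mathbb P(\mathcal B_u)\le\omega n+\frac{C(d,\omega)\sqrt n}\varepsilon.\tag{8}$$

*First bound.* Let $\mu(ds)=ds/(|s|+\eta)$. On $\mathcal B_u$, flipping coordinate $u$ changes $\mathbf 1\{F\ge s\}$ for every $s$ in the interval $I=(a,\,a+\varepsilon(|a|+\eta))$. On $I$, the quantity $|s|+\eta$ is within a factor $2$ of $|a|+\eta$, so $\mu(I)\ge\varepsilon/2$. Integrating Theorem A.1 over $s$ gives, for any Borel set $U$,
$$\sum_u\mathbb P(\mathcal B_u,\ I\subset U)\le16\,d\sqrt n\,\mu(U)/\varepsilon.\tag{9}$$
The choice $U=[-4,4]$ gives the first bound in (8).

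*Second bound.* For $i\ge0$, let $\mathcal C_i=\{s:2^i\eta\le|s|+\eta<2^{i+1}\eta\}$. Each class has $\mu$-measure $2\log2$. Put $\pi_i=\mathbb P(F\in\mathcal C_i)$, and call the class *light* if $\pi_i<\tau$. Let $\pi$ be the total probability of the light classes.

Take for $U$ the union of the other classes and their neighbours, so that $\mu(U)\le6\log2/\tau$. We have $I\subset U$ unless $a$ lies in a light class, which has probability at most $2\pi$. By (9), it remains to show that $\pi\to0$ as $\tau\to0$, at a rate depending only on $d$.

Assign each coordinate independently and uniformly to one of $d+1$ blocks. Let $y,y'$ be independent uniform points. For a set $S$ of blocks, let $y^{(S)}$ agree with $y'$ on these blocks and with $y$ elsewhere. Every monomial of $F$ misses a block, so
$$\sum_S(-1)^{|S|}F(y^{(S)})=0.\tag{10}$$
By $d+1$ applications of Cauchy–Schwarz, all these values lie in light classes with probability at least $\pi^{2^{d+1}}$. By (10), the two largest absolute values are within a factor $2^{d+1}$. Their class indices therefore differ by at most $d+2$.

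For $S\ne S'$, the points $y^{(S)}$ and $y^{(S')}$ are uniform, with independent coordinate pairs of correlation $r\in[0,d/(d+1)]$. Two-function hypercontractivity (O'Donnell, 2014, Section 10.1) says that they lie in given sets $E,E'$ with probability at most $(\mathbb P(E)\mathbb P(E'))^{1/(1+r)}$. For a light class, $\pi_i^{2/(1+r)}\le\pi_i\tau^{1/(2d+1)}$. Summing over $S,S'$ and over nearby light classes gives
$$\pi^{2^{d+1}}\le4^{d+1}(2d+5)\,\tau^{1/(2d+1)}.\qquad\square$$

### A.2 Proof of Theorem 3.14

Write $[a]$ for the real number $a$ clipped to $[-1,1]$.

**Lemma A.2.** *There is an absolute $\varepsilon_0>0$ with the following property. Let $Z_1,\dots,Z_k$ be i.i.d., with $k\ge40$ and $1/100\le k\,\mathbb E[Z_1]^2\le20$, the square being inside the expectation. If $\mathbb P(\sum Z_i>0)\le\varepsilon_0$, then $k\,\mathbb E[Z_1]\le-\varepsilon_0$.*

*Proof.* Put $S=\sum_i[Z_i]$. The event that all $Z_i\ge-1$ has probability at least $(1-20/k)^k\ge e^{-40}$, and on it $\sum Z_i\ge S$. This event and $\{S>0\}$ are both increasing. Harris's inequality therefore gives $\mathbb P(S>0)\le e^{40}\varepsilon_0$.

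Suppose that $\mathbb ES>-\varepsilon_0$. As $\mathrm{Var}\,S\le20$ and $\mathbb P(S>0)<1/2$, we also have $\mathbb ES\le\sqrt{40}$. So $\mathbb ES^4$ is bounded by an absolute constant, while $\mathbb ES^2\ge1/100$. Hölder's inequality gives $\mathbb E|S|\ge c$, with $c$ absolute. For $\varepsilon_0\le c/2$, it follows that $\mathbb ES_+\ge c/4$. Then $\mathbb P(S>0)\ge(\mathbb ES_+)^2/\mathbb ES^2$ exceeds an absolute constant. This is a contradiction for $\varepsilon_0$ small. □

Put $\delta_0=\varepsilon_0/32$, and let $t_*>T$. Proposition 3.9 gives $T\le CN/f$. For the other bounds we may assume $T\ge CL^2/f^2$.

As in Step 1 of Proposition 3.8, fix $k\in[K/2,2K]$ and the distant past of $y$. We can do so with the sum of the two errors, averaged over $t\le T$, at most $4\delta$. We may take $\theta=\theta(k)$ to be a half-integer. It satisfies $|\theta|\le kB$, since the estimator is not constant.

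Put $Z=J-\theta/k$, so that $1/(2k)\le|Z|\le2B$. The estimate of $y_t$ is determined by the sign of a sum of $k$ independent copies of $Z$, conditioned on $y$ and $x_t=1$.

Consider the scales $\lambda=2^i/(2k)$, $i\ge0$, up to the first one above $2B\sqrt k$. There are $O(L)$ of them. With $\zeta_\lambda=[Z/\lambda]$, define
$$W_\lambda=\tfrac12+\tfrac12\,\mathbb E(\zeta_\lambda\mid x,y),\qquad Q_\lambda=\mathbb E(\zeta_\lambda^2\mid x,y),\qquad\bar Q_\lambda(y)=\mathbb E(Q_\lambda\mid y).$$
Each $W_\lambda$ is a reduced rule with $p=f$, and it is nondecreasing in the Hebbian case. The quantity $\bar Q_\lambda$ equals $1$ at the first scale and is at most $1/k$ at the last. It drops by at most a factor $4$ at each step. So every $y$ has a scale $\lambda(y)$ with $1/(4k)<\bar Q_{\lambda(y)}(y)\le1/k$.

Draw $t$ uniformly and discard two events.

- For some scale and some $y'\in\{y,y^t\}$, we have $\bar Q_\lambda(y')\ge1/(64k)$ and $t$ is atypical for $Q_\lambda(\cdot,y')$. By Lemma 3.4 and (1), this has probability at most $CL\log K/(Tf^2)\le1/8$.
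- One of the two errors, given the other coordinates of $y$, exceeds $\varepsilon_0$. This has probability at most $4\delta/\varepsilon_0\le1/8$.

With probability at least $1/4$, neither event occurs and $y_t=0$. Work on this event, with $\lambda=\lambda(y)$.

The number $e=\mathbb E(Q_\lambda(1-x_t)\mid y)$ does not depend on $y_t$. Lemma 3.4 at $y$ gives $1/(64k)\le e\le1/k$. Hence $\bar Q_\lambda(y^t)\ge1/(64k)$, so $t$ is also typical at $y^t$, and $\bar Q_\lambda(y^t)\le16e\le16/k$. At both points, therefore, $k$ times the mean of $Q_\lambda$ given $x_t=1$ lies in $[1/100,20]$.

Apply Lemma A.2 to $Z/\lambda$ at $y$ and to $-Z/\lambda$ at $y^t$. For the rule $W_\lambda$, this gives
$$m_t^0\le\frac12-\frac{\varepsilon_0}{2k},\qquad m_t^1\ge\frac12+\frac{\varepsilon_0}{2k}.$$
Moreover $v\le\bar Q_\lambda/4\le4/k$ at both points. So $t$ is readable for $W_\lambda$, with $[\alpha,\beta]=[1/2,1/2+1/K]$ and an absolute constant $A$.

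Let $\rho_\lambda$ be the readable fraction for $W_\lambda$. We have shown that $\mathbb E\rho_{\lambda(y)}(y)\ge1/4$, hence $\sum_\lambda\mathbb E\rho_\lambda^2\ge1/16$. Proposition 3.7(a) with $d=2+\lceil3L/\log2\rceil$ yields
$$c\le L\Big(\frac{L^2}{\sqrt{Tf^3}}+\frac1{BK}+\frac N{T^2f^2}\Big).$$
As $L/(BK)$ is negligible, the first claim follows. In the Hebbian case, Proposition 3.7(b) yields $c\le L/\sqrt{Tf^3}+L^2/(Tf^2)$, which gives the second. □

### A.3 Proof of Theorem A.1

The theorem and the idea of this proof are due to OpenAI (2026). We include the argument because the preprint is recent.

Work on $\{-1,1\}^n$. We may assume that $d\le\sqrt n$ and, after adding a small constant, that $F$ never vanishes. Let $V_k$ be the space of functions $\sqrt{|F|}\,g$ with $\deg g\le k$. Let $\Pi_k$ be the orthogonal projection onto $V_k\ominus V_{k-1}$, which has rank $\binom nk$. Put
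$$M=\sum_k(k-n/2)\Pi_k,\qquad e_j=2^{-n}\sum_{\mathrm{dist}(a,b)=j}M_{ab}^2,$$
where dist is the Hamming distance. Write $\|\cdot\|$ for the Hilbert–Schmidt norm divided by $2^{n/2}$. Then $\sum_je_j=\|M\|^2=n/4$.

Multiplication $X_u$ by the $u$-th coordinate is self-adjoint and maps $V_k$ into $V_{k+1}$. So it changes the level $k$ by at most one. With $U(s)=e^{isM}X_ue^{-isM}$, this gives
$$MX_u-X_uM=\frac{U(\pi/2)-U(-\pi/2)}{2i}.$$
This commutator thus has operator norm at most $1$, and its entries are $M_{ab}(b_u-a_u)$. It follows that $M_{ab}^2\le1/4$ for $a\ne b$. Summing the squared norms over $u$ gives $\sum_jje_j\le n/4$. Hence $\sum_{j\ge2}e_j\le e_0$ and $e_1\ge n/4-2e_0$.

Let $H$ be multiplication by $\mathrm{sgn}F(a)\prod_ua_u$. The parity function is orthogonal to polynomials of degree below $n$, so $\Pi_kH\Pi_l=0$ when $k+l<n-d$. The numbers $\|\Pi_kH\Pi_l\|^2$ therefore form the law of a pair $(k,l)$ with $\mathrm{Bin}(n,1/2)$ marginals and $k+l\ge n-d$.

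Put $s=k-n/2+d$ and $s'=n/2-l$. Since $s\ge s'$, we have $(s-s')^2\le2(s|s|-s'|s'|)$. As $s'$ has the law of $s-d$,
$$\|MH+HM\|^2=\mathbb E(k+l-n)^2\le\mathbb E(s-s')^2\le4d\,\mathbb E|k-n/2|+2d^2\le4d\sqrt n .$$

The entries of $MH+HM$ are $\pm2M_{ab}$ on the diagonal and on the edges where $F$ changes sign. If $e'$ is the part of $e_1$ carried by these edges, then $e_0+e'\le d\sqrt n$. Since $1/4-M_{ab}^2\ge0$ on every edge, the expected number of sign-changing flips is at most
$$4e'+4(n/4-e_1)\le4e'+8e_0\le8d\sqrt n.\qquad\square$$
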